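# Charging a Full Field with Fewer Stops: A Power Saving for Range-Limited Readers and for Multiple Ball Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile reader charges a sensor network by dwelling at a set of stops. We ask how many stops are needed to keep the total dwell time within a factor $1+\theta$ of its minimum. Suppose that the charging power is smooth up to a cutoff range, where it jumps to zero, and that every point of a large field needs the same energy. In the plane, a lattice with equal dwell times needs order $\theta^{-4/3}$ stops per unit area, and discrepancy theory gives the same exponent. We show that $O((\theta^{-1}\log\theta^{-1})^{17/13})$ stops per unit area suffice, and we obtain a power saving in every dimension $d\ge2$. In particular, the plane has $k$-fold coverings and packings by unit disks with density $k\pm O(k^{4/17}\log k)$, which improves the classical exponent $1/4$. For arbitrary planar deployments with unequal thresholds, we show that $4/3$ is the exact worst-case exponent.

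## I. INTRODUCTION

A battery-free sensor node works only after it has harvested a threshold amount of energy. Fu, Cheng, Gu, Chen and He [1] showed that a linear program finds stops and dwell times that minimize the time needed to charge all nodes. Its solutions can have too many stops to be practical, so they merge stops by clustering until the delay has grown by a prescribed factor $1+\theta$. This leaves open how many stops the tolerance $\theta$ actually requires.

For a range-limited reader in a densely populated field, there is a natural guess. With $n$ stops per unit volume in $\mathbb R^d$, the number of stops within range can be kept within about $n^{(d-1)/(2d)}$ of its mean [5], [6]. No point set does better for balls of all radii [5]. In dimensions two and three, no lattice does better even for one radius and even if only deficits are counted [9]. In the plane this suggests $\theta\approx n^{-3/4}$, that is, $\theta^{-4/3}$ stops per unit area.

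We show that this guess is wrong by a power. Charging only penalizes deficits, and the reader has a single range. We use the Talbot effect of optics to focus the error into a small part of the field, and then pay for extra energy only there. Our contributions are the following.

- For every range-limited law (Section II-A) and every $d\ge2$, we construct stop patterns of density $n$ whose largest energy deficit is $O(n^{\gamma_d}\log n)$, where
$$\gamma_d=\frac{d-1}{2d}\left(1-\frac1{5d^2-2d+1}\right).\tag{1}$$
Thus $\gamma_2=4/17<1/4$ and $\gamma_3=13/40<1/3$.
- We deduce the same power saving for $k$-fold coverings and packings by congruent balls. To our knowledge, no exponent below $(d-1)/(2d)$ was known.
- In the plane, for every nonincreasing law and every finite deployment, we thin any schedule to $O(\theta^{-4/3})$ stops per unit of normalized delay. For range-limited laws with unequal thresholds, this is optimal in the worst case up to a logarithmic factor.

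Section II gives the model and Section III the construction. Section IV compares it with lattices and with arbitrary deployments. Section V reviews earlier work, and Section VI concludes.

## II. PRELIMINARIES

### A. Energy Charging Model

A *charging law* is a nonincreasing function $P:[0,\infty)\to[0,\infty)$ with $P(0)>0$. A node at distance $r$ from the reader receives power $P(r)$. The law is *range-limited* if it is positive and $C^\infty$ on $[0,1]$ and zero beyond $1$. Examples are the disk model, $P=1$ on $[0,1]$, and the Friis law $\alpha/(r+\beta)^2$ of [1], [2] with a cutoff as in [4].

Put $K(z)=P(|z|)$ and $\kappa=\int K$. We identify a point set $X$ with its counting measure, so $K*X(z)$ is the energy at $z$ after unit dwell time at each point of $X$. We write
$$m=d-1,\qquad a=\frac{d+1}2=1+\frac m2,\qquad e(t)=e^{2\pi it},$$
and $\hat K(\xi)=\int K(z)e(-\xi\cdot z)\,dz$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and $P$.

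### B. Spectrum of the Charging Law

**Lemma 1:** For a range-limited law and $\rho=|\xi|\ge1$,
$$\hat K(\xi)=\sum_{\sigma=\pm1}e(\sigma\rho)A_\sigma(\rho)+R(\rho),\qquad A_\sigma(\rho)=\sum_{i=0}^{d}c_{\sigma,i}\,\rho^{-a-i},\tag{2}$$
where $R$ and $R'$ are $O(\rho^{-d-1})$. Moreover, $f(\rho)=\rho^a\hat K(\xi)$ satisfies
$$f(\rho)=\frac{P(1)}\pi\cos\Big(2\pi\rho-\frac{\pi a}2\Big)+O(1/\rho),\tag{3}$$
and (3) may be differentiated once with the same error bound.

*Proof:* Let $\beta_i$ be the Taylor coefficients of $u\mapsto P(\sqrt{1-u})$ at $0$, so that $\beta_0=P(1)$. Write
$$K=\sum_{i=0}^{d+2}\beta_i(1-|z|^2)^i\,\mathbf 1_{|z|\le1}+\chi+K_1,$$
where $\chi$ is a smooth radial bump chosen to make $K_1(0)=0$. Then $K_1$ is compactly supported and $C^{d+2}$ away from the origin, and $|\partial^\alpha K_1(z)|\lesssim|z|^{1-|\alpha|}$ for $|\alpha|\le d+2$.

A smooth dyadic piece of $K_1$ at $|z|\asymp r$ therefore has transform $O(r^{d+1}\min\{1,(r\rho)^{-d-2}\})$. These bounds sum to $O(\rho^{-d-1})$. The same argument applied to $z_1K_1$ bounds the derivative.

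The transform of $(1-|z|^2)^i\mathbf 1_{|z|\le1}$ is $i!\,\pi^{-i}\rho^{-d/2-i}J_{d/2+i}(2\pi\rho)$ [16]. Hankel's asymptotic expansion of the Bessel functions, which may be differentiated termwise, gives (2) and (3). ■

## III. MAIN DESIGN

### A. Problem Formulation

A *schedule* is a finite list of stops $y_j$ with dwell times $t_j\ge0$. It is *feasible* for nodes $z_i$ with thresholds $\delta_i$ if
$$\sum_jt_jK(z_i-y_j)\ge\delta_i\quad\text{for all }i.$$
As in [1], its *delay* is $T=\sum_jt_j$, and travel time is not counted. Let $T^*$ be the infimum of the feasible delays. In a *full field*, every point of $[0,L]^d$ is a node with the same threshold $\delta$.

**Theorem 1:** Let $d\ge2$ and let $P$ be range-limited. For every sufficiently large real $n$ there are periodic sets $X^+,X^-\subset\mathbb R^d$, with $n+O(1)$ points per unit volume and a period box of sides at most $11$, such that for all $z\in\mathbb R^d$,
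$$K*X^+(z)\ge\kappa n-Cn^{\gamma_d}\log n,\qquad K*X^-(z)\le\kappa n+Cn^{\gamma_d}\log n .$$

**Corollary 1:** Let $d\ge2$, let $P$ be range-limited, and let $0<\theta\le1/2$ and $L\ge C/\theta$. The full field has a feasible schedule with equal dwell times, delay at most $(1+\theta)T^*$, and
$$O\Big(L^d\big(\theta^{-1}\log\theta^{-1}\big)^{1/(1-\gamma_d)}\Big)$$
stops. The exponent is $17/13$ for $d=2$ and $40/27$ for $d=3$.

A family of unit balls is a *$k$-fold covering* if every point lies in at least $k$ of them. It is a *$k$-fold packing* if every point lies in the interior of at most $k$ of them. Its density is the mean number of balls containing a point.

**Corollary 2:** For $d\ge2$ and all large $k$, the space $\mathbb R^d$ has a $k$-fold covering by unit balls of density at most $k+Ck^{\gamma_d}\log k$. It also has a $k$-fold packing of density at least $k-Ck^{\gamma_d}\log k$.

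The idea is easiest to see in the plane. Dwell time spread along parallel lines can be rounded to stops very accurately, because a circle crosses few lines. The drawback is a large error near the two points where the circle is tangent to the lines. We cut the lines into short tiles and shift them so that both tangency errors concentrate in thin strips. A weak background then supplies extra energy to those strips.

### B. Quadratically Shifted Tiles

Let $q$ be a large integer, and let $G\in[q,2q]$ be a real number chosen in Lemma 4. Put
$$Q=q(q+1),\qquad F=G^2Q\asymp q^4,\qquad s=\frac1{GQ}\asymp q^{-3},\qquad\lambda=\frac{2q+1}{2Q}.$$
The following two identities will control the two tangency points:
$$\lambda+\frac1{2Q}=\frac1q,\qquad\lambda-\frac1{2Q}=\frac1{q+1}.\tag{4}$$

Write $z=(x,y)\in\mathbb R\times\mathbb R^m$. Fix a nonnegative $w\in C_c^\infty((-1,1)^m)$ with $\sum_{l\in\mathbb Z^m}w(t-l)=1$. For $(i,l)\in\mathbb Z\times\mathbb Z^m$, the *tile* $(i,l)$ is the measure
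$$F^{-1}w(y/s-l)\,dy\quad\text{on the hyperplane }x=\frac{i+\lambda|l|^2}F.$$
Each tile has mass $s^m/F$. Let $\mu$ be the sum of all tiles.

Since $Q$ is even, $\lambda|l|^2$ modulo $1$ has period $Q$ in each coordinate of $l$. Hence $\mu$ is periodic under $\Gamma=F^{-1}\mathbb Z\times G^{-1}\mathbb Z^m$. Poisson summation in $i$ gives
$$\mu=1+\sum_{j\ne0}e(jFx)\,(w*Z_j)(y/s),\qquad Z_j=\sum_{l\in\mathbb Z^m}e(-j\lambda|l|^2)\,\boldsymbol\delta_l,\tag{5}$$
where $\boldsymbol\delta_l$ is a unit point mass.

For $j\ge1$ and $\sigma=\pm1$, let $S_{j,\sigma}$ be the Fourier multiplier $e(\sigma Q|\tau|^2/(2j))$ on tempered distributions on $\mathbb R^m$.

**Lemma 2:** For both signs $\sigma$, the distribution $S_{j,\sigma}Z_j$ is a measure. Its total variation measure is
$$|S_{j,\sigma}Z_j|=h^{m/2}\sum_{t\in t_0+h\mathbb Z^m}\boldsymbol\delta_t$$
for some $t_0$ and $h$ with $q/j\le h\le2(q+1)$ and $Q/h\in\mathbb Z$.

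*Proof:* Both $Z_j$ and the multiplier are products over coordinates, so we may take $m=1$. Let $p=q$ if $\sigma=1$ and $p=q+1$ if $\sigma=-1$. The convolution kernel of $S_{j,\sigma}$ is $e(\sigma/8)\sqrt{j/Q}\,e(-\sigma jt^2/(2Q))$. By (4), in the sense of distributions,
$$S_{j,\sigma}Z_j(t)=e\Big(\frac\sigma8-\frac{\sigma jt^2}{2Q}\Big)\sqrt{\frac jQ}\ \sum_{l\in\mathbb Z}e\Big(-\frac{jl^2}p\Big)e\Big(\frac{\sigma jtl}Q\Big).$$
Expand $e(-jl^2/p)=\sum_{r\bmod p}c_r\,e(-\sigma rl/p)$. Poisson summation in $l$ gives
$$|S_{j,\sigma}Z_j|=\sqrt{Q/j}\ \sum_{r\in\mathbb Z}|c_r|\,\boldsymbol\delta_{rQ/(jp)}.$$
Squaring the Gauss sum $c_r=p^{-1}\sum_{l\bmod p}e((\sigma rl-jl^2)/p)$ gives
$$|c_r|^2=\frac1p\sum_{v\bmod p:\ p\mid2jv}e\Big(\frac{\sigma rv-jv^2}p\Big).$$

The sum runs over a cyclic group of order $g=\gcd(2j,p)$, on which $v\mapsto e(-jv^2/p)$ is a character. Hence $|c_r|^2=g/p$ on one residue class modulo $g$, and $c_r=0$ elsewhere. The atoms therefore have spacing $h=gQ/(jp)$ and mass $\sqrt h$. The remaining claims follow from $1\le g\le2j$ and $g\mid p$. ■

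For $j$ much smaller than $q$, the mean of this measure is $h^{-m/2}\le(j/q)^{m/2}$, far below the mean $1$ of $|Z_j|$. This is the source of the saving.

### C. Bounding and Repairing the Energy Deficit

**Lemma 3:** There is a real trigonometric polynomial
$$E(t)=\sum_{v\in\mathbb Z^m,\ \|v\|_\infty\le Q}E_v\,e(v\cdot t/Q),$$
independent of $G$, such that
$$|K*\mu(x,y)-\kappa|\le F^{-a}E(y/s)\quad\text{for all }(x,y),\tag{6}$$
$$E_0\lesssim q^{-m/2}\log q,\qquad\sum_{v\ne0}|E_v|\lesssim q^{m/2}.\tag{7}$$

*Proof:* Write $Z_j=\sum_v\zeta_j(v)e(v\cdot t/Q)$. The coefficients are $Q$-periodic in $v$, and their squared moduli sum to $1$ over a period. By Cauchy–Schwarz and the decay of $\hat w$,
$$\sum_v|\zeta_j(v)\hat w(v/Q)|\lesssim Q^{m/2}\lesssim q^m.\tag{8}$$
Put $t=y/s$. By (5),
$$K*\mu-\kappa=2\,\mathrm{Re}\sum_{j\ge1}e(jFx)\sum_v\hat K(jF,Gv)\,\zeta_j(v)\,\hat w(v/Q)\,e(v\cdot t/Q).\tag{9}$$
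The series converges absolutely because $a>1$. The left side is continuous because spheres have $\mu$-measure zero. So (9) holds at every point.

By (8), the terms with $j>q^3$ contribute $O(F^{-a}q^{-3m/2}q^m)=O(F^{-a}q^{-m/2})$. The remainder $R$ of (2) contributes $O(F^{-2a}q^m)$, which is smaller.

It remains to treat the main terms of (2) for $j\le q^3$. With $\tau=v/Q$, the length of $(jF,Gv)$ is
$$\rho_j(\tau)=jF\sqrt{1+\frac{|\tau|^2}{(jG)^2}}=jF+\frac{Q|\tau|^2}{2j}+r_j(\tau).$$
Here $r_j(\tau)=jF\,\phi(\tau/(jG))$, where $\phi(u)=\sqrt{1+|u|^2}-1-|u|^2/2$. We have $|\partial^\alpha\phi(u)|\le C_\alpha|u|^{\max(4-|\alpha|,0)}$ and $F\le2G^4$. Therefore
$$|\partial^\alpha r_j(\tau)|\le C_\alpha(1+|\tau|)^4\quad\text{for every }\alpha.$$
Each derivative of $(jF)^aA_\sigma(\rho_j(\tau))$ is also uniformly bounded. Hence the functions $u_{j,\sigma}$ defined by
$$\hat u_{j,\sigma}(\tau)=(jF)^aA_\sigma(\rho_j(\tau))\,e\big(\sigma jF+\sigma r_j(\tau)\big)\,\hat w(\tau)$$
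are bounded in the Schwartz class, uniformly in $j$, $q$ and $G$. The $\sigma$-part of the inner sum in (9) is exactly
$$(jF)^{-a}\,(u_{j,\sigma}*S_{j,\sigma}Z_j)(t).$$

Let $\Phi$ be the convolution of $\prod_i(1+t_i^2)^{-1}$ with $\prod_i(\sin\pi t_i/\pi t_i)^2$. Then $\Phi(t)\asymp\prod_i(1+t_i^2)^{-1}$, so $|u_{j,\sigma}|\lesssim\Phi$. Also $\hat\Phi$ is bounded and supported in $[-1,1]^m$. Lemma 2 gives
$$|u_{j,\sigma}*S_{j,\sigma}Z_j|\lesssim E^{j,\sigma}:=\Phi*|S_{j,\sigma}Z_j|=h^{-m/2}\sum_{l\in\mathbb Z^m}\hat\Phi(l/h)\,e\big(l\cdot(t-t_0)/h\big).$$

The frequencies of $E^{j,\sigma}$ lie in $Q^{-1}\mathbb Z^m\cap[-1,1]^m$, and its mean is $O((j/q)^{m/2})$. It has nonconstant terms only if $h\ge1$. In that case the moduli of their coefficients sum to $O(h^{m/2})=O(q^{m/2})$. Now set
$$E=C\Big(q^{-m/2}+\sum_{j\le q^3}\sum_{\sigma}j^{-a}E^{j,\sigma}\Big).$$
This polynomial does not depend on $G$ and satisfies (6). The bounds (7) follow from $j^{-a}j^{m/2}=1/j$ and $\sum_jj^{-a}<\infty$. ■

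The envelope $E(y/s)$ contains only frequencies of size $O(q^3)$, whereas the error that it bounds oscillates at frequencies at least $F\asymp q^4$. Convolution with $K$ damps the lower frequencies less. A small change in dwell density can therefore reproduce the oscillating part of the envelope.

**Lemma 4:** For large $q$ there are $G\in[q,2q]$ and a real $\Gamma$-periodic function $\psi$ of $y$ alone, with mean zero, such that
$$|\psi|\le q^{-1/2},\qquad K*\psi(x,y)=F^{-a}\big(E(y/s)-E_0\big).$$

*Proof:* By (3), near the zeros of the cosine the derivative $f'$ is bounded away from zero, once $\rho$ is large. So on every unit interval far from the origin, the set $\{|f|\le\eta\}$ has measure $O(\eta)$. If $G$ is uniform on $[q,2q]$, it follows that
$$\Pr\big[|f(G|v|)|\le\eta\big]\lesssim\eta\qquad(v\in\mathbb Z^m\setminus\{0\},\ \eta>0).$$

There are $O(q^{2m})$ frequencies in $E$. With probability $1-O(1/q)$, all nonzero ones satisfy $|f(G|v|)|>q^{-2m-1}$. Also $\min\{|f(G|v|)|^{-1},q^{2m+1}\}$ has expectation $O(\log q)$. By (7) and Markov's inequality, some $G$ makes all these values of $f$ nonzero and gives
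$$\sum_{v\ne0}\frac{|E_v|}{|f(G|v|)|}\lesssim q^{m/2}\log q.$$
Define
$$\psi(y)=F^{-a}\sum_{0<\|v\|_\infty\le Q}\frac{E_v}{\hat K(0,Gv)}\,e(Gv\cdot y).$$
The convolution identity holds term by term. Since $G|v|\lesssim q^3$,
$$|\psi|\lesssim q^{-4a}q^{3a}q^{m/2}\log q=q^{-1}\log q,$$
which is at most $q^{-1/2}$ for large $q$. ■

### D. Rounding to Reader Stops

Given $n$, take $q=\lceil n^{d/(4d^2+m^2)}\rceil$, so that $n\asymp q^{4d+m^2/d}$. Since $4d^2+m^2=5d^2-2d+1$, definition (1) gives
$$V:=q^{4m+m(m-1)/d}\asymp n^{2\gamma_d},\qquad nF^{-a}q^{-m/2}\asymp\sqrt V.\tag{10}$$

Let $M$ be the largest multiple of $F/s^m$ not exceeding $n(1-q^{-1/2})$. Every tile of $M\mu$ then has integer mass. Because $F/s^m\asymp q^{3d+1}\lesssim nq^{-1/2}$, we have $nq^{-1/2}\le n-M\lesssim nq^{-1/2}$. Define
$$\Lambda^\pm=M\mu+(n-M\pm M\psi)\,dz.$$
We call the second term the *background*. Its density is nonnegative and $O(nq^{-1/2})$. Both measures $\Lambda^\pm$ have mean density $n$. By Lemmas 3 and 4 and (10),
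$$\pm\big(K*\Lambda^\pm-\kappa n\big)\ge-MF^{-a}E_0\ge-Cn^{\gamma_d}\log n.\tag{11}$$

**Lemma 5:** For $\Lambda=\Lambda^\pm$ there is a periodic set $X$ of density $n+O(1)$, with a period box of sides at most $11$, such that
$$|X(B)-\Lambda(B)|\lesssim n^{\gamma_d}\log n$$
for every closed ball $B$ of radius at most $1$.

*Proof:* Choose a rectangular sublattice $\Gamma'\subset\Gamma$ with all periods in $[10,11]$. We round one tile from each $\Gamma'$-orbit and the background in one period box, and then extend periodically.

*Sampling.* Subdivide the $m$-dimensional cube of side $2s$ that carries a tile dyadically, down to leaves of side between $b/2$ and $b$, where
$$b=(F/n)^{1/m}\asymp q^{-4-m/d}.$$
Each leaf has mass at most $1$. Subdivide the background box in the same way, down to leaves of side $b'\asymp(nq^{-1/2})^{-1/d}$ and mass at most $1$.

In each tree, list the leaves in depth-first order and lay their masses end to end on an interval. Cut this interval at the integers, sharing a leaf's measure proportionally when it is cut. This splits the measure into *pieces* of mass $1$. Draw one point independently from each piece. The last background piece may have smaller mass, and we keep its point with that probability. The resulting set $X$ has density $n+O(1)$.

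*One ball.* Fix a ball $B$ of radius at most $2$. Its $\Gamma'$-translates are disjoint, so $X(B)$ is the number of sampled points in $B+\Gamma'$. Thus $X(B)-\Lambda(B)$ is a sum of independent centered variables in $[-1,1]$. Apart from the last piece, a variable is nonzero only if its piece has mass both inside and outside $B+\Gamma'$. We call such a piece *split*.

Call a box of a tree *cut* if it meets both $B+\Gamma'$ and its complement. A tree whose root is not cut has no split pieces. A cut root is partitioned into cut leaves and maximal uncut boxes, and each of the latter is a child of a cut box. Each part of this partition occupies an interval in the depth-first order. A split piece either contains an endpoint of one of these intervals or lies in the interval of a cut leaf, whose length is at most $1$. So the number of split pieces is at most a constant times the number of cut boxes.

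To count cut tiles, attach to tile $(i,l)$ the box
$$\Big(\tfrac{i+\lambda|l|^2}F+\big[0,\tfrac1F\big)\Big)\times s\big(l+[0,1)^m\big).$$
These boxes are disjoint and have volume $s^m/F$. For tiles cut by $B$ they lie within distance $O(s)$ of $\partial B$, in a region of volume $O(s)$. Hence $O(Fs^{1-m})$ tiles are cut.

Within a tile, $B$ has a convex trace, which cuts $O((s/r)^{m-1})$ dyadic cubes of side $r$. Summing over $O(\log q)$ levels, the number of cut boxes in all tiles is
$$O(Fb^{1-m}\log q)=O(V\log q).$$
The background has $O(b'^{-m})$ cut boxes. Since $m^2/d=m-1+1/d$ and $d\ge2$,
$$b'^{-m}\asymp q^{(m/d)(4d+m-1+1/d-1/2)}\le V.$$
By Hoeffding's inequality, for any fixed $A$ we have $|X(B)-\Lambda(B)|\le C_A\sqrt V\log n$ except with probability $n^{-A}$.

*All balls.* Apply this bound to the $n^{O(1)}$ balls whose centers, near one period box, and radii lie on a grid of mesh $n^{-4}$. With positive probability it holds for all of them.

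Up to a translation in $\Gamma'$, any ball of radius at most $1$ lies between two concentric grid balls whose radii differ by $O(n^{-4})$, the inner one possibly empty. Every line meets the shell between them in length $O(n^{-2})$. The shell meets $O(Fs^{-m})$ tiles, each in mass $O((n/F)s^{m-1}n^{-2})$. Its total $\Lambda$-mass is therefore $O(1)$, and (10) completes the proof. ■

### E. Putting the Steps Together

*Proof of Theorem 1:* Let $X^\pm$ be the roundings of $\Lambda^\pm$ from Lemma 5. We have
$$K=P(1)\mathbf 1_{|z|\le1}+\int_0^1(-P'(r))\,\mathbf 1_{|z|\le r}\,dr.$$
Hence $|K*X^\pm-K*\Lambda^\pm|\lesssim n^{\gamma_d}\log n$ everywhere. Combine this with (11). ■

*Proof of Corollary 1:* Integrating the feasibility constraints over the field gives $T^*\ge\delta L^d/\kappa$. Stop at the points of $X^+$ in $[-1,L+1]^d$, each for time $\delta/(\kappa n-Cn^{\gamma_d}\log n)$. This schedule is feasible and has at most $(n+O(1))(L+24)^d$ stops. Its delay is at most
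$$\big(1+O(n^{\gamma_d-1}\log n)\big)(1+24/L)^d\,\delta L^d/\kappa.$$
Take $n=C'(\theta^{-1}\log\theta^{-1})^{1/(1-\gamma_d)}$ with $C'$ large. ■

*Proof of Corollary 2:* Use the disk model. Choose $n$ with $\kappa n\mp Cn^{\gamma_d}\log n=k$, and center the balls at $X^\pm$. The density of the family is $\kappa n+O(1)$. ■

## IV. EVALUATION

We compare the design analytically with two baselines.

### A. Lattice Baseline

For the disk model the next bound is known [9]; see also [12]. We include the standard argument because it applies to every range-limited law.

**Proposition 1:** Let $P$ be range-limited and $d\not\equiv1\pmod4$. Every lattice $Y$ of density $n\ge1$ satisfies
$$\inf_zK*Y(z)\le\kappa n-c\,n^{(d-1)/(2d)}.$$

*Proof:* The functions $\cos(u-\pi a/2)$ and $\cos(2u-\pi a/2)$ have a common zero only if $a$ is an odd integer, that is, $d\equiv1\pmod4$. So (3) gives
$$\max\{|\hat K(\xi)|,|\hat K(2\xi)|\}\gtrsim|\xi|^{-a}\quad\text{for large }|\xi|.\tag{12}$$
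Put $\Delta=\kappa n-\inf K*Y$. The nonnegative function $K*Y-\inf K*Y$ has mean $\Delta$. Its Fourier coefficient at a nonzero dual vector $\xi$ is $n\hat K(\xi)$, so $\Delta\ge n|\hat K(\xi)|$. Minkowski's theorem gives a nonzero dual vector of length $O(n^{1/d})$. Apply (12) to a sufficiently long multiple of it, of length $\asymp n^{1/d}$. ■

As the field grows, a lattice with equal dwell times therefore needs $\Omega(\theta^{-4/3})$ stops per unit area in the plane, and $\Omega(\theta^{-3/2})$ per unit volume in $\mathbb R^3$. Corollary 1 improves both exponents.

### B. Arbitrary Deployments

For thresholds $\delta_i\ge\delta$, let $T_0=\delta/P(0)$ be the time needed to deliver energy $\delta$ at distance zero.

**Theorem 2:** Let $d=2$.

(a) Take any charging law, any finite deployment with thresholds at least $\delta$, and $0<\theta\le1$. Every feasible schedule of delay $T$ can be replaced by a feasible schedule of delay at most $(1+\theta)T$ that uses at most $C(T/T_0)\theta^{-4/3}$ of its stops. Here $C$ is absolute.

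(b) For every range-limited law and all small $\theta$, there is a finite deployment with thresholds in $[\delta,3\delta]$ for which every feasible schedule of delay at most $(1+\theta)T^*$ has at least
$$c\,(T^*/T_0)\,\theta^{-4/3}\big(\log\theta^{-1}\big)^{-5/3}$$
stops.

The proof is in the Appendix. Part (a) includes the untruncated Friis law of [1]. Part (b) allows arbitrary stop positions and dwell times.

### C. System Insights

Theorem 2(b) shows that no merging procedure valid for all thresholds can match Corollary 1. The construction uses the uniform demand of a full field, and it is tuned to one exact cutoff radius. Its guarantee is one-sided, and $X^+$ may overcharge the thin strips by much more than its largest deficit. For this reason it does not conflict with two-sided discrepancy lower bounds. The saving is asymptotic, and we do not claim a gain at the tolerances simulated in [1].

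## V. RELATED WORK

Earlier work falls into three groups.

*Charging coordination.* The linear program and the stop-merging question come from Fu et al. [1], whose merging step has no bound on the number of stops. He et al. [2] place static readers on a triangular lattice, and Xie et al. [3] stop at the centers of hexagonal cells. Xu, Zeng and Zhang [21] study a related hovering problem for aerial chargers.

*Multiple coverings and discrepancy.* Bolle [9] and Groemer [10] estimated the densities of lattice arrangements of high multiplicity. G. Fejes Tóth [11] proved density bounds valid for all multiple arrangements of congruent disks. The exponent $(d-1)/(2d)$ follows from jittered sampling [5], and Matoušek's theorem [6] removes the accompanying logarithm for congruent balls. Lemma 5 adapts jittered sampling to our measure. Matching two-sided lower bounds hold for varying radii [5], for two radii on the planar torus [7], and for certain single radii on spheres [8].

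*Techniques.* Focusing light into a sparse comb with a phase grating is the principle of the Talbot array illuminator [13]. Its description by Gauss sums, used in Lemma 2, is classical [14], and related concentrating solutions appear in harmonic analysis [15]. What we add is the simultaneous focusing at both tangency points and all harmonics, through (4), and the conversion of a small mean error into a small one-sided error in Lemma 4. The proof of Theorem 2(a) combines Matoušek's chaining [6], partial coloring [17], shallow packings [18] and iterated reweighting as in Reis and Rothvoss [20].

## VI. CONCLUSION

For range-limited charging of a large full field, the number of stops can be smaller by a power than the discrepancy bound suggests, in every dimension $d\ge2$. The same construction lowers the exponent for multiple coverings and packings by balls. For planar deployments with unequal thresholds, the worst-case exponent is exactly $4/3$. We have no lower bound matching $\gamma_d$, so the optimal exponent for a full field remains open.

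## APPENDIX

### A. Proof of Theorem 2(a)

We use two published results.

*Partial coloring* [17]. Let $v_1,v_2,\ldots\in\mathbb R^p$ be finitely many vectors, and let $c_i\ge0$ satisfy $\sum_i\exp(-c_i^2/16)\le p/16$. Then some $\chi\in[-1,1]^p$ has at least half of its coordinates in $\{\pm1\}$ and satisfies $|\langle\chi,v_i\rangle|\le c_i\|v_i\|_2$ for all $i$. This is the main lemma of [17], with its tolerance sent to zero by compactness.

*Shallow packing* [18]. Suppose that a set system on $W$ elements has $O(pk)$ traces of size at most $k$ on any $p$ elements, for $1\le k\le p$. Then any family of its sets of size at most $U$, with pairwise symmetric differences larger than $\rho$, has $O(1+WU/\rho^2)$ members. The hypothesis holds when the elements are disks and each set consists of the disks containing a given point [19]. By duplicating disks and approximating weights by rationals, the conclusion also holds for weighted disks of total weight $W$.

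Normalize $P(0)=\delta=1$, so that $T_0=1$ and $T\ge1$. We first describe one thinning step. Suppose that the schedule has $n\ge C_0T$ stops, where $C_0$ is a large absolute constant, and that each node receives energy $U_i\ge1/2$. Let $J$ be the set of stops with $t_j\le2T/n$, so $|J|\ge n/2$. Put
$$v_i=\big(t_jK(z_i-y_j)\big)_{j\in J}.$$

For $j\in J$ and $u\in(0,1]$, give the set $\{z:K(z-y_j)\ge u\}$ the weight $t_j\,du$. On the finite node set, these sets act as finitely many weighted disks of total weight at most $T$. The disks containing $z_i$ have weight $\|v_i\|_1\le U_i$. The disks containing exactly one of $z_i$ and $z_{i'}$ have weight $\|v_i-v_{i'}\|_1$.

For $g\ge0$, let class $g$ consist of the vectors $v_i$ with $2^{g-1}\le U_i<2^g$. A nonempty class has $2^g\le2T$. For $l\ge0$, let $\mathcal N_{g,l}$ be a maximal subset of class $g$ with pairwise $\ell_1$-distances larger than
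$$\rho_{g,l}=C_0\,2^{g-l}\sqrt{T/n}.$$
We stop at a level where this net contains every distinct vector of the class. For $C_0$ large, shallow packing gives
$$|\mathcal N_{g,l}|\le C\big(1+C_0^{-2}\,n\,4^l2^{-g}\big)\le10^{-3}\,n\,4^l2^{-g}.$$

Apply partial coloring with the following constraints:

- threshold $0$ for $(t_j)_{j\in J}$ and for every vector of every $\mathcal N_{g,0}$;
- threshold $4\sqrt{3l}$ for the difference between each $v\in\mathcal N_{g,l}$, $l\ge1$, and a nearest vector of $\mathcal N_{g,l-1}$.

The sum in the hypothesis is at most $1+3\cdot10^{-3}n\le|J|/16$. A difference at level $l$ has squared Euclidean norm at most $(2T/n)\rho_{g,l-1}$. Summing along the chain from $v_i$ to level $0$ gives
$$|\langle\chi,v_i\rangle|\le C\,2^{g/2}(T/n)^{3/4}\le2C\,U_i\,(T/n)^{3/4}.$$

After changing the sign of $\chi$ if necessary, at least $n/8$ of its coordinates equal $-1$. Replace $t_j$ by $(1+\chi_j)t_j$ for $j\in J$. The delay is unchanged, at most $7n/8$ stops remain, and each energy falls by a fraction at most $2C(T/n)^{3/4}$.

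Repeat this step while $n>C_1T\theta^{-4/3}$. The fractional losses are dominated by a geometric series, whose sum is at most $\theta/2$ for $C_1$ large. So every energy stays at least $(1-\theta/2)\delta_i\ge1/2$, as each step requires. Finally, multiply all dwell times by $1+\theta$. The result is feasible because $(1+\theta)(1-\theta/2)\ge1$. ■

### B. Proof of Theorem 2(b)

We construct a demand profile that no short list of stops approximates. Let $H$ be large, and put
$$\Xi=\{\xi\in\mathbb Z^2:\ \xi_1>0,\ H\le|\xi|\le4H,\ |\hat K(\xi)|\ge cH^{-3/2}\}.$$
By (12), $|\Xi|\asymp H^2$. With independent standard Gaussians $\alpha_\xi,\beta_\xi$, define
$$\varphi(z)=\frac{c_0}{H\sqrt{\log H}}\sum_{\xi\in\Xi}\big(\alpha_\xi\cos2\pi\xi\cdot z+\beta_\xi\sin2\pi\xi\cdot z\big).$$
For small $c_0$, we have $\|\varphi\|_\infty\le1/2$ with probability at least $1/2$. This follows from a union bound over a grid of $O(H^2)$ points and Bernstein's inequality for trigonometric polynomials.

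Put $\eta=H^{-3/2}(\log H)^{-1/2}$ and $D=K*(1+\varphi)$. Each value $D(z)$ is Gaussian with standard deviation $\asymp\eta$. For a fixed function $u$, the distance $\|D-u\|_{L^1([0,1]^2)}$ therefore has mean $\gtrsim\eta$. By Parseval's identity, it is $O(\eta/H)$-Lipschitz in the Gaussian coefficients. Gaussian concentration gives
$$\Pr\big[\|D-u\|_{L^1([0,1]^2)}\le2c_1\eta\big]\le\exp(-c_2H^2).\tag{13}$$

Let $\mathcal F$ be the set of energy profiles on $[0,1]^2$ produced by at most $p$ stops in $[-1,2]^2$ with total dwell time at most $128$. Translating $K$ by $h$ changes it by $O(|h|)$ in $L^1$. Rounding positions and dwell times thus gives a $c_1\eta$-net of $\mathcal F$ in $L^1$ of size $(Cp/\eta)^{3p}$. Take $p=\lfloor c_3H^2/\log H\rfloor$ with $c_3$ small. By (13) and a union bound, we can fix $\varphi$ with $\|\varphi\|_\infty\le1/2$ such that
$$\|D-u\|_{L^1([0,1]^2)}\ge c_1\eta\quad\text{for all }u\in\mathcal F.\tag{14}$$

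Let $L=\lceil1/\theta\rceil$, and give each $z\in[0,L]^2$ the threshold $D(z)\in[\kappa/2,3\kappa/2]$. We may take $\delta=\kappa/2$, since thresholds and times scale together. The measure $(1+\varphi)\,dz$ on $[-1,L+1]^2$ meets all thresholds and has mass $(L+2)^2$. By Carathéodory's theorem, every finite subset of these nodes has $T^*\le(L+2)^2$.

Suppose that a schedule with at most $pL^2/64$ stops and delay at most $(1+\theta)(L+2)^2\le2L^2$ meets all thresholds. Its surplus energy is nonnegative, and its integral over the field is at most
$$\kappa\big((1+\theta)(L+2)^2-L^2\big)\le C\theta L^2.$$
Divide the field into unit squares. Each stop lies in at most $16$ of the concentric closed squares of side $3$. By Markov's inequality, each of the following conditions fails for at most a quarter of the unit squares:

- the surplus on the square integrates to at most $4C\theta$;
- the enlarged square contains at most $p$ stops;
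- the total dwell time in the enlarged square is at most $128$.

Some square satisfies all three. Since $D$ is $\mathbb Z^2$-periodic, this contradicts (14) if we choose $H$ so that $c_1\eta=5C\theta$. With this choice,
$$p\asymp\theta^{-4/3}(\log\theta^{-1})^{-5/3}.$$

It remains to pass to finitely many nodes. Stops outside $[-1,L+1]^2$ deliver no energy to the field. The schedules inside this square that obey the above bounds on stops and delay form a compact set. Meeting the threshold of one node is a closed condition, because $K$ is upper semicontinuous. Hence finitely many nodes already exclude all these schedules. For that deployment, every feasible schedule of delay at most $(1+\theta)T^*$ has more than $pL^2/64\gtrsim p\,T^*/T_0$ stops. ■
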